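# The Marginal Social Cost of Delay in Linear-Quadratic Mean-Field Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-quadratic (LQ) delayed mean-field social problem of Nie, Wang and Wu when all delays are multiplied by a small factor $h$. The coefficients are Lipschitz in time, the initial histories are constant, the cost is uniformly convex, and several input lags are allowed. In the large-population limit, the optimal cost per agent is $V(0)+\kappa h+O(h^{3/2})$. The coefficient $\kappa$ contains the value of a Wiener–Hopf problem, which for one lag reduces to a discrete algebraic Riccati equation. The undelayed optimal feedback loses $\ell h+O(h^{3/2})$ with an explicit $\ell\ge0$. No family of Itô controls with uniformly mean-square bounded coefficients does better to first order, while an explicit decentralized strategy loses only $O(h^2)$. Finally, consider nondegenerate scalar models with constant coefficients, two input lags and no terminal cost. Outside a countable set of noise levels, $\kappa$ has a corner at every rational ratio of the lags and at no other ratio.

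## 1 Introduction

We first fix notation and explain the question behind this work. The delayed social problem is then formulated.

### 1.1 Notation

Fix $T>0$. Agent $i\in\{1,\dots,N\}$ has a type $k(i)\in\{1,\dots,K\}$, an initial state $\xi_i\in\mathbb R^n$ and a scalar Brownian motion $W_i$. Let $\mathcal F^i_t$ be the augmented filtration of $(\xi_i,W_i)$, and let $\mathcal F_t=\bigvee_i\mathcal F_t^i$. The fraction of agents of type $k$ is $\pi_k^{(N)}$. Population averages are written $x^{(N)}=\frac1N\sum_ix_i$.

Fix a state lag $\delta\ge0$ and input lags $\theta_0=0$, $\theta_1,\dots,\theta_m>0$. Put $\bar\theta=\max_l\theta_l$. The lag indices $l,j$ run over $0,\dots,m$. For a process $Y$ and $h\ge0$, set
$$\hat\tau Y(t)=Y(t-h\delta),\qquad \tau_lY(t)=Y(t-h\theta_l),\qquad \Delta_lY=\tau_lY-Y,$$
and write $\tau Y=(\tau_lY)_l$ and $\Delta Y=(\Delta_lY)_l$.

All estimates concern $h\le h_0$, where $h_0\le1$ is small and depends only on the data. Constants $C$ and $O(\cdot)$ may depend on the data, including the lags. They do not depend on $h$, $N$ or the control, unless stated otherwise.

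### 1.2 Motivation

Nie, Wang and Wu [1] extend the mean-field social problem of [2] to agents with state and input delays. They construct decentralized strategies from an anticipated forward-backward consistency system, which they solve when the control coefficients are small. Their description does not show how the solution depends on the delays. We ask:

*What does a short delay cost the population, and how much of that cost can the agents avoid?*

The envelope principle suggests an answer. One would differentiate the cost along the undelayed optimal strategy, and expect re-optimization to gain only $O(h^2)$. This answer is wrong in general. The noise of an agent in [1] is
$$\big(Du_i(t)+\hat Du_i(t-h\theta)\big)\,dW_i(t),$$
so the cost couples the current control with the delayed one. The undelayed optimal control is typically as rough as a Brownian path. The gradient of the delayed cost at this control then has size $\sqrt h$ throughout $[0,T]$, and re-optimization gains an amount of order $h$.

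For fixed delays, optimal controls have been characterized by anticipated backward equations [3], recently in a general mean-field setting [4], and by Riccati equations [5, 6]. Among these, Lefebvre and Miller [6] are closest to our question. They treat a purely delayed control in the drift and the diffusion, and give a heuristic correction of the feedback gain. Small-delay expansions go back to Sannuti and Reddy [7] for deterministic systems. Ballotta et al. [8] compute the first-order correction of an optimal static gain in spatially invariant systems. First-order losses caused by Brownian roughness are familiar from discrete rebalancing [9, 10]. To our knowledge, no small-delay expansion is available when the current and the delayed control enter the same diffusion coefficient, even for one agent.

Several of our tools are classical. We use the Riccati pair of Yong [11], the matrix equation studied in [12], and Wiener–Hopf factorization of difference operators [13]. Logarithmic formulas related to (4.5) below occur in optimal step tracking [14]. Sensitivity to rational dependence of delays is well known for the spectra of neutral equations [15].

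### 1.3 Problem formulation

An agent of type $k=k(i)$ has control $u_i\in\mathbb R^d$ and state
$$dx_i=\Big[A_kx_i+\hat A_k\hat\tau x_i+\tilde A\hat\tau x^{(N)}+\sum_l\big(B_l\tau_lu_i+\tilde B_l\tau_lu^{(N)}\big)\Big]dt+\sum_lD_l\tau_lu_i\,dW_i. \tag{1.1}$$
Here $x_i(0)=\xi_i$, and $x_i=x^0$, $u_i=u^0$ at negative times. Writing $|x|_Q^2=\langle Qx,x\rangle$, the social cost per agent is
$$\begin{aligned}\mathcal J^N_h(u)=\frac1{2N}\sum_i\mathbb E\Big\{&\int_0^T\Big[|x_i-Sx^{(N)}|_Q^2+|\hat\tau x_i-\tilde S\hat\tau x^{(N)}|^2_{\tilde Q}+\sum_l|\tau_lu_i|^2_{R_{k(i),l}}\Big]dt\\&+|x_i(T)-\Gamma x^{(N)}(T)|_G^2\Big\}.\end{aligned} \tag{1.2}$$
The following assumptions hold throughout.

**(A1)** $\pi^{(N)}\to\pi$ with $\min_k\pi_k>0$. We put $\epsilon_N=\max_k|\pi_k^{(N)}-\pi_k|$.

**(A2)** All the $\xi_i$ and $W_i$ are independent. Each $\xi_i$ is square integrable, and its law depends only on $k(i)$. The histories $x^0,u^0$ are constant vectors.

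**(A3)** The coefficients are deterministic and Lipschitz in $t$. The matrices $Q,\tilde Q,G,R_{k,l}$ are positive semidefinite, and $R_{k,0}\ge r_0I$ for some $r_0>0$.

**Problem 1.** Let $V_N(h)$ be the infimum of $\mathcal J_h^N$ over square-integrable $\mathcal F_t$-adapted strategies. Determine $V_N(h)$ to first order in $h$ for large $N$, and find decentralized strategies that attain this order.

**Definition 1.1.** A strategy $u$ is *decentralized* if each $u_i$ is $\mathcal F^i_t$-adapted. Its *loss* is $\mathcal J_h^N(u)-V_N(h)$. It is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$.

**Remark 1.1.** The model of [1] is the case $m=1$, $\tilde B_0=0$. That paper allows bounded measurable coefficients and square-integrable histories. We need more regularity, but no smallness of the coefficients.

We proceed in three steps.

- We pass to a problem with one representative of each type, and complete the square with the undelayed Riccati solution.
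- We solve the resulting tracking problem on the time scale $h$ by means of two deterministic cell problems.
- We return to $N$ agents, with errors that are uniform in $h$.

Under (A1)–(A3), our contributions are as follows.

1. We compute the marginal cost $\kappa$ of delay and the first-order loss $\ell$ of ignoring it. Itô controls with uniformly mean-square bounded coefficients cannot reduce this loss, whereas an explicit correction reduces it to $O(h^2)$ (Theorem 3.1).
2. For one input lag, the correction is a first-order difference filter together with a terminal adjustment. Both come from discrete algebraic Riccati equations, and no anticipated equation has to be solved (Theorem 4.1).
3. For scalar, constant, nondegenerate data with two input lags and $G=0$, and for all but countably many noise levels, $\kappa$ has corners exactly at the rational ratios of the lags (Theorem 4.2).

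Section 2 introduces the limit problem. Section 3 proves the expansion, and Section 4 makes it explicit. Section 5 treats the finite population, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2 The delayed control problem for the representative agents

### 2.1 The limit problem

Take independent pairs $(\xi^k,W^k)$, one for each type. Let $\mathbb H$ be the space of $X=(X^1,\dots,X^K)$, where $X^k$ is a square-integrable random vector measurable with respect to $(\xi^k,W^k)$. The dimension will be clear from the context. Put
$$(X,Y)=\sum_k\pi_k\mathbb E\langle X^k,Y^k\rangle,\qquad \|X\|^2=(X,X),\qquad \|Y\|_2^2=\int_0^T\|Y(t)\|^2dt.$$
Adaptedness, conditional expectation and $\int\sigma\,dW$ are understood type by type. Let $\mathcal V$ be the space of adapted controls with $\|v\|_2<\infty$.

By a *coefficient* we mean an operator
$$LX=L^\circ(X-\mathbb EX)+L^{\rm m}\mathbb EX,$$
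where $L^\circ=\operatorname{diag}(L^1,\dots,L^K)$ and $L^{\rm m}$ are deterministic matrices. Products, adjoints and inverses are computed separately on the two parts. Coefficients preserve adaptedness, and $L\int\sigma\,dW=\int L^\circ\sigma\,dW$. A block-diagonal matrix acting pointwise is a coefficient with $L^{\rm m}=L^\circ$.

Let $\mathsf mX$ be the element with every component equal to $\sum_k\pi_k\mathbb EX^k$. Define
$$\mathbf A=\operatorname{diag}A_k,\quad \hat{\mathbf A}=\operatorname{diag}\hat A_k+\tilde A\mathsf m,\quad \mathbf B_l=B_l+\tilde B_l\mathsf m,\quad \mathbf R_l=\operatorname{diag}R_{k,l}.$$
Put $\mathbf Q=(I-S\mathsf m)^*Q(I-S\mathsf m)$, and define $\tilde{\mathbf Q}$ and $\mathbf G$ in the same way from $(\tilde Q,\tilde S)$ and $(G,\Gamma)$.

**Problem 2.** Find $V(h)=\inf_{v\in\mathcal V}J_h(v)$, where
$$dX=\Big[\mathbf AX+\hat{\mathbf A}\hat\tau X+\sum_l\mathbf B_l\tau_lv\Big]dt+\sum_lD_l\tau_lv\,dW,\qquad X(0)=\xi, \tag{2.1}$$
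the histories are $x^0,u^0$, and
$$2J_h(v)=\int_0^T\Big[(\mathbf QX,X)+(\tilde{\mathbf Q}\hat\tau X,\hat\tau X)+\sum_l(\mathbf R_l\tau_lv,\tau_lv)\Big]dt+(\mathbf GX(T),X(T)).$$

Lemma 5.1 shows that $V_N(h)\to V(h)$ uniformly in $h$.

An *Itô process* is an adapted process $Y(t)=Y(0)+\int_0^tY'ds+\int_0^t\sigma_YdW$ with a constant history $Y(0-)$. The history is zero unless specified. Its norm is
$$\|Y\|_{\mathcal I}=\|Y(0-)\|+\|Y(0)\|+\|Y'\|_2+\|\sigma_Y\|_2.$$
We call $Y$ *regular* if $\|Y'(t)\|$ and $\|\sigma_Y(t)\|$ are bounded in $t$. A regular process is $\frac12$-Hölder from $[0,T]$ to $\mathbb H$. Multiplication by a Lipschitz coefficient is bounded for $\|\cdot\|_{\mathcal I}$ and preserves regularity.

### 2.2 Completion of the square

Put $\mathbf B=\sum_l\mathbf B_l$ and $D=\sum_lD_l$. The undelayed Riccati equation is
$$\begin{gathered}\dot P+P(\mathbf A+\hat{\mathbf A})+(\mathbf A+\hat{\mathbf A})^*P+\mathbf Q+\tilde{\mathbf Q}-P\mathbf B\mathcal R^{-1}\mathbf B^*P=0,\\ \mathcal R=\sum_l\mathbf R_l+D^\top P^\circ D,\qquad P(T)=\mathbf G.\end{gathered} \tag{2.2}$$
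As in [11], it splits into two parts. Each block $P^k$ of $P^\circ$ solves the standard stochastic Riccati equation with data
$$\Big(A_k+\hat A_k,\ \sum_lB_l,\ D,\ Q+\tilde Q,\ \sum_lR_{k,l},\ G\Big).$$
Then $P^{\rm m}$ solves a deterministic Riccati equation with control weight $\mathcal R\ge r_0I$. Riccati equations with semidefinite state weights and uniformly positive control weight have unique positive semidefinite solutions on $[0,T]$ [16, Chapter 6].

Define the Lipschitz coefficients
$$F=-\mathcal R^{-1}\mathbf B^*P,\quad H_{lj}=D_l^\top P^\circ D_j+\mathbf 1_{l=j}\mathbf R_l,\quad H_l=\sum_jH_{lj},\quad L_l=\mathbf B_l^*P+H_lF.$$
The $H_{lj}$ are block diagonal and $\sum_lH_l=\mathcal R$. For $z=(z_0,\dots,z_m)$ put
$$c_t[z,z']=\sum_{l,j}(H_{lj}(t)z_j,z'_l),\qquad c_t[z]=c_t[z,z]\ge r_0\|z_0\|^2.$$
We write $c_t^k$ for the same form on $(\mathbb R^d)^{m+1}$, built from the blocks of type $k$. Finally, let
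$$\beta_\vartheta(\eta,Y)=\int_0^T\big(\eta(t),Y(t-\vartheta)-Y(t)\big)dt,\qquad \gamma_h(X)=\int_0^T\big[(\tilde{\mathbf Q}\hat\tau X,\hat\tau X)-(\tilde{\mathbf Q}X,X)\big]dt.$$

**Lemma 2.1.** *Let $v\in\mathcal V$ have state $X$, and let $U=FX$ with history $u^0$. Then*
$$\begin{aligned}2J_h(v)={}&(P(0)\xi,\xi)+\int_0^Tc_t\big[(\tau_lv-U)_l\big]dt\\&+2\sum_l\beta_{h\theta_l}(L_lX,v)+2\beta_{h\delta}(\hat{\mathbf A}^*PX,X)+\gamma_h(X).\end{aligned} \tag{2.3}$$

*Proof.* Itô's formula gives
$$\tfrac d{dt}(PX,X)=(\dot PX,X)+2(PX,X')+(P^\circ\sigma_X,\sigma_X).$$
Write $X'=(\mathbf A+\hat{\mathbf A})X+\mathbf Bv+\hat{\mathbf A}(\hat\tau X-X)+\sum_l\mathbf B_l\Delta_lv$ and use (2.2). Apart from the first and the last two terms of (2.3), this leaves the integrand
$$(\mathcal RU,U)-2(\mathcal RU,v)+c_t[\tau v]+2\sum_l(\mathbf B_l^*PX,\Delta_lv).$$
Now substitute $c_t[\tau v]=c_t[(\tau_lv-U)_l]+2\sum_l(H_lU,\tau_lv)-(\mathcal RU,U)$. ∎

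For $h=0$, the lemma shows that $V(0)=\frac12(P(0)\xi,\xi)$ and that the feedback $v=FX$ is optimal. Let $\bar X$ and $\bar U=F\bar X$ be the undelayed optimal pair, with histories $x^0$ and $u^0$. Put $\eta_l=L_l\bar X$ and $\eta=(\eta_l)_l$. These processes are regular and do not depend on the lags.

For $h>0$ and $w\in\mathcal V$, let $v[w]$ be the control generated by the feedback $v=FX+w$ in the delayed equation (2.1). We set $w=0$ at negative times. The map $w\mapsto v[w]$ is an affine bijection of $\mathcal V$. The control $v[0]$ is the feedback that ignores the delay.

## 3 Cell problems and the first-order expansion

The first cell problem gives the best response of the control to a step $a\in\mathbb R^d$ in the target $U$ at time $s$. For each type, set
$$\langle\Lambda^k(s)a,a\rangle=\min\Big\{\int_0^\infty c^k_s\big[(f(r-\theta_l))_l\big]dr:\ f=-a\text{ on }(-\infty,0),\ f\in L^2(0,\infty)\Big\}. \tag{3.1}$$
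The second describes the end of the horizon. For $p=(p_l)_l$, set
$$-\langle\Xi^kp,p\rangle=\min_{\psi\in L^2(0,\infty)}\Big\{\int_0^\infty c^k_T\big[(\psi(r+\theta_l))_l\big]dr-2\sum_l\int_0^{\theta_l}\langle p_l,\psi\rangle dr\Big\}. \tag{3.2}$$
We assemble the types into block-diagonal matrices and usually omit $k$. The choice $f=0$ on $[0,\infty)$ in (3.1) gives the matrix
$$\Lambda^0(s)=\sum_{l,j}(\theta_l\wedge\theta_j)H_{lj}(s).$$
Thus $0\le\Lambda\le\Lambda^0$. The choice $\psi=0$ shows that $\Xi\ge0$.

**Lemma 3.1.** *Both problems have unique minimizers, of the form $f=\Phi(s,\cdot)a$ and $\psi=\Psi(\cdot)p$. The first is characterized by $\Phi(s,\cdot)\in L^2(0,\infty)$ and*
$$\Phi(s,r)=-I\ \ (r<0),\qquad \sum_{l,j}H_{lj}(s)\Phi(s,r+\theta_l-\theta_j)=0\ \ (\text{a.e. }r>0). \tag{3.3}$$
*The maps $s\mapsto\Lambda(s)$ and $s\mapsto\Phi(s,\cdot)\in L^2(0,\infty)$ are Lipschitz, and*
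$$\sup_s\int_0^\infty(1+r)^2\big(|\Phi(s,r)|^2+|\Psi(r)|^2\big)dr<\infty. \tag{3.4}$$

The proof is in Appendix A. We fix a jointly measurable version of $\Phi$.

The steps to which the agents respond are the initial jump and the martingale increments of $\bar U$. Let
$$\zeta=F^\circ D\bar U,\qquad M(t)=\bar U(0)-u^0+\int_0^t\zeta\,dW\ \ (t\ge0),\qquad M(t)=0\ \ (t<0).$$
For a deterministic block-diagonal function $\alpha$, put
$$\mu[\alpha]=(\alpha(0)M(0),M(0))+\int_0^T(\alpha\zeta,\zeta)\,dt.$$
The *corrector* is $\hat w=w^{\rm in}+w^{\rm end}\in\mathcal V$, where
$$w^{\rm in}(t)=\int_{[0,t]}\Phi\Big(s,\frac{t-s}h\Big)dM(s),\qquad w^{\rm end}(t)=\Psi\Big(\frac{T-t}h\Big)\eta(t). \tag{3.5}$$
The integral includes the jump of $M$ at $0$. By (3.4) and the Itô isometry, $\|\hat w\|_2\le C\sqrt h$.

For Itô processes $\eta,Y$ let
$$\mathcal B(\eta,Y)=(\eta(0),Y(0-))+\int_0^T(\eta',Y)dt-(\eta(T),Y(T)).$$
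The following quantity is linear in the lags:
$$\begin{aligned}\kappa_0={}&\sum_l\theta_l\mathcal B(\eta_l,\bar U)+\delta\,\mathcal B(\hat{\mathbf A}^*P\bar X,\bar X)\\&+\frac\delta2\Big[(\tilde{\mathbf Q}(0)x^0,x^0)+\int_0^T(\dot{\tilde{\mathbf Q}}\bar X,\bar X)dt-(\tilde{\mathbf Q}(T)\bar X(T),\bar X(T))\Big].\end{aligned}$$
Define
$$\kappa=\kappa_0+\tfrac12\mu[\Lambda]-\tfrac12(\Xi\eta(T),\eta(T)),\qquad \ell=\tfrac12\mu[\Lambda^0-\Lambda]+\tfrac12(\Xi\eta(T),\eta(T))\ge0. \tag{3.6}$$

**Theorem 3.1.** *Let (A1)–(A3) hold.*

*(i) $V(h)=V(0)+\kappa h+O(h^{3/2})$.*

*(ii) For every $w\in\mathcal V$, $\ J_h(v[w])-V(h)\le C(h^2+\|w-\hat w\|_2^2)$.*

*(iii) $J_h(v[0])-V(h)=\ell h+O(h^{3/2})$.*

*(iv) Let $v_h\in\mathcal V$ be Itô processes for which $\|v_h(0)\|$, $\|v_h'(t)\|$ and $\|\sigma_{v_h}(t)\|$ are bounded uniformly in $(h,t)$. Then*
$$\liminf_{h\downarrow0}\frac{J_h(v_h)-V(h)}h\ge\ell.$$

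The proof rests on two lemmas. Put
$$\mathfrak a(w,y)=\int_0^Tc_t[\tau w,\tau y]dt,\qquad \mathfrak b(w)=\sum_l\int_{T-h\theta_l}^T(\eta_l,w)dt,$$
$$\mathcal K(w)=\int_0^Tc_t[\tau w+\Delta M]dt-2\mathfrak b(w).$$
We write $\mathfrak a(w)=\mathfrak a(w,w)$, so that $r_0\|w\|_2^2\le\mathfrak a(w)\le C\|w\|_2^2$. Throughout, $\rho=\sqrt h+\|w\|_2$.

The first lemma removes the state equation from the problem.

**Lemma 3.2.** *For all $w\in\mathcal V$,*
$$J_h(v[w])=V(0)+\kappa_0h+\tfrac12\mathcal K(w)+O(\sqrt h\,\rho^2).$$
*Moreover, the state $X$ of $v[w]$ and $U=FX$ satisfy*
$$\sup_t\|X(t)-\bar X(t)\|\le C\rho,\qquad \|\Delta_lU-\Delta_lM\|_2\le C\sqrt h\,\rho. \tag{3.7}$$

The second lemma completes the square in $\mathcal K$.

**Lemma 3.3.** *We have $\mathcal K(0)=h\mu[\Lambda^0]+O(h^2)$. For all $w\in\mathcal V$,*
$$\mathcal K(w)=h\mu[\Lambda]-h(\Xi\eta(T),\eta(T))+\mathfrak a(w-\hat w)+O(h\rho).$$

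The proofs are in Appendices B and C.

*Proof of Theorem 3.1.* By the two lemmas and $\|\hat w\|_2\le C\sqrt h$,
$$J_h(v[\hat w+y])=V(0)+\kappa h+\tfrac12\mathfrak a(y)+e(y),\qquad |e(y)|\le C\sqrt h\,(h+\|y\|_2^2). \tag{3.8}$$
The function $e$ is a polynomial of degree at most two. Write $e=e_0+e_1+e_2$ for its homogeneous parts. Evaluating $e_1(y)=\frac12(e(y)-e(-y))$ on the sphere $\|y\|_2=\sqrt h$ gives $|e_1(y)|\le Ch\|y\|_2$ for all $y$. Letting $\|y\|_2\to\infty$ along rays gives $|e_2(y)|\le C\sqrt h\|y\|_2^2$. For small $h$, therefore,
$$\frac{r_0}4\|y\|_2^2-Ch\|y\|_2\le J_h(v[\hat w+y])-J_h(v[\hat w])\le C\|y\|_2^2+Ch\|y\|_2.$$
The left side is at least $-Ch^2$, so $J_h(v[\hat w])-V(h)\le Ch^2$. The right side now gives (ii), and (3.8) with $y=0$ gives (i). Statement (iii) follows from (i), Lemma 3.2 and the value of $\mathcal K(0)$.

For (iv), constants may also depend on the assumed bound. It suffices to consider a sequence $h\to0$ along which the quotient is bounded. Write $v_h=v[w]$. Then (3.8) gives $\|w\|_2=O(\sqrt h)$. By Gronwall's inequality, $w=v_h-FX$ is regular uniformly in $h$. Itô's formula for $(T-t)\|w(t)\|^2$ gives
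$$T\|w(0)\|^2+\int_0^T(T-t)\|\sigma_w\|^2dt\le\|w\|_2^2+C\|w\|_2\to0.$$
Since $\|\sigma_w(t)\|$ is uniformly bounded, $\|\sigma_w\|_2\to0$. Hence
$$\sup_t\|w(t)\|^2\le\|w(0)\|^2+C\|w\|_2+\|\sigma_w\|_2^2\to0.$$
It follows that $\mathfrak b(w)=o(h)$ and
$$\|\Delta_lw\|_2\le C\sqrt h\,\big(\sup_t\|w(t)\|+\|\sigma_w\|_2\big)+Ch=o(\sqrt h).$$
We may thus replace each $\tau_lw$ by $w$ in $\mathcal K$, and obtain
$$\mathcal K(w)=\mathcal K(0)+\int_0^T(\mathcal Rw,w)dt+2\sum_l\int_0^T(H_lw,\Delta_lM)dt+o(h).$$
Now $(H_l\tau_lw,\Delta_lM)=0$. For $t\ge h\theta_l$ this is the martingale property, and for $t<h\theta_l$ we have $\tau_lw=0$. So the last sum equals $-2\sum_l\int(H_l\Delta_lw,\Delta_lM)dt=o(h)$. Thus $\mathcal K(w)\ge\mathcal K(0)-o(h)$. Lemma 3.2 and (iii) complete the proof. ∎

**Remark 3.1.** Statement (iv) covers all feedbacks
$$v(t)=F_h(t)X(t)+g_h(t)+\sum_lG_{h,l}(t)\int_{t-h\theta_l}^tv(s)\,ds$$
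with uniformly bounded, uniformly Lipschitz deterministic coefficients. Neither retuning the gains in this way nor adding such a predictor recovers any part of $\ell$.

## 4 Explicit form of the marginal cost

### 4.1 One input lag

**Theorem 4.1.** *Let (A1)–(A3) hold, with $m=1$ and $\theta=\theta_1$.*

*(i) For each type and each $t$, the equation*
$$\Sigma=H_{11}-H_{10}(H_{00}+\Sigma)^{-1}H_{01} \tag{4.1}$$
*has a unique solution $\Sigma(t)\ge0$. At $t=T$, the equation $\Upsilon=H_{00}-H_{01}(H_{11}+\Upsilon)^{-1}H_{10}$ has a unique solution $\Upsilon>0$. Moreover,*
$$\Lambda=\theta\Sigma,\qquad \Lambda^0=\theta H_{11},\qquad \langle\Xi p,p\rangle=\theta\langle\Upsilon^{-1}p_1,p_1\rangle.$$

*(ii) Put $\Theta=-(H_{00}+\Sigma)^{-1}H_{01}$ and $\check\Theta=-(H_{11}(T)+\Upsilon)^{-1}H_{10}(T)$. The feedback*
$$\begin{aligned}y(t)&=(I-\Theta(t))F(t)X(t)+\Theta(t)\,y(t-h\theta),\qquad y=u^0\text{ at negative times},\\ v(t)&=y(t)+\check\Theta^{\lfloor(T-t)/(h\theta)\rfloor}\Upsilon^{-1}L_1(t)X(t)\end{aligned} \tag{4.2}$$
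*satisfies $J_h(v)-V(h)\le Ch^2$.*

*(iii) If $d=1$, put $\mathcal R_\pm=R_{k,0}+R_{k,1}+(D_0\pm D_1)^\top P^k(D_0\pm D_1)$ for each type. Then*
$$\Theta=\frac{\sqrt{\mathcal R_-}-\sqrt{\mathcal R_+}}{\sqrt{\mathcal R_-}+\sqrt{\mathcal R_+}},\qquad \Lambda^0-\Lambda=\frac\theta4\big(\sqrt{\mathcal R_+}-\sqrt{\mathcal R_-}\big)^2. \tag{4.3}$$

*Proof.* (i) Problem (3.1) splits along the progressions $r+\theta\mathbb Z$, $0\le r<\theta$. On each of them we minimize $\sum_{\nu\ge0}c^k_t[(f_\nu,f_{\nu-1})]$ over square-summable sequences with $f_{-1}=-a$. The value is a form $|a|^2_\Sigma$ with $\Sigma\ge0$, and its Bellman equation is (4.1).

Conversely, any solution $\Sigma\ge0$ of (4.1) satisfies
$$c_t^k[(z_0,z_1)]+|z_0|_\Sigma^2-|z_1|_\Sigma^2=|z_0-\Theta z_1|^2_{H_{00}+\Sigma}. \tag{4.4}$$
Summing (4.4) shows that every square-summable sequence costs at least $|a|_\Sigma^2$. For $f_\nu=-\Theta^{\nu+1}a$, the partial sums of the cost are at most $|a|_\Sigma^2$. This sequence is therefore square summable and optimal. Hence $\Sigma$ is unique, and
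$$\Phi(s,r)=\Theta(s)\Phi(s,r-\theta),\qquad r\ge0.$$

For (3.2), exchange the roles of $z_0$ and $z_1$. The minimum of $\sum_{\nu\ge0}c^k_T[(\psi_\nu,\psi_{\nu+1})]$ with $\psi_0$ given is $|\psi_0|^2_\Upsilon\ge r_0|\psi_0|^2$. It is attained at $\psi_\nu=\check\Theta^\nu\psi_0$. The best choice of $\psi_0$ is then $\Upsilon^{-1}p_1$.

(ii) The process $y$ is an affine function of finitely many delayed values of $X$, so the closed loop is well posed. Write $v=v[w]$ and $w=w_1+w_2$, where $w_1=y-U$. By (3.4) and (3.7), $\|w_2-w^{\rm end}\|_2\le C\sqrt h\rho$. Also
$$w_1=\Theta(\tau_1w_1+\Delta_1U),$$
whereas
$$\big[w^{\rm in}-\Theta(\tau_1w^{\rm in}+\Delta_1M)\big](t)=\int_{[0,t]}\big(\Theta(s)-\Theta(t)\big)\Phi\Big(s,\frac{t-s}h-\theta\Big)dM(s).$$
Since $\Theta$ is Lipschitz, the last process has norm $O(h^{3/2})$ by (3.4). With (3.7), this gives
$$\|(I-\Theta\tau_1)(w_1-w^{\rm in})\|_2\le C\sqrt h\rho.$$

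Taking $z_0=\Theta z_1$ in (4.4) gives $\Theta^\top(\Sigma+r_0I)\Theta\le\Sigma\le b(\Sigma+r_0I)$, with $b<1$ independent of $t$. As $\Sigma$ is Lipschitz, $\Theta\tau_1$ has norm at most $\sqrt b\,(1+Ch)$ for the equivalent norm $\big(\int_0^T((\Sigma+r_0I)w,w)dt\big)^{1/2}$. Thus $I-\Theta\tau_1$ has a uniformly bounded inverse for small $h$, and
$$\|w-\hat w\|_2\le C\sqrt h\rho\le Ch+C\sqrt h\,\|w-\hat w\|_2.$$
So $\|w-\hat w\|_2\le Ch$, and Theorem 3.1(ii) applies.

(iii) The number $x=H_{00}+\Sigma$ solves $x+H_{01}^2/x=H_{00}+H_{11}$. It is the larger root because $|\Theta|<1$. Since $\mathcal R_\pm=H_{00}+H_{11}\pm2H_{01}$, we get $x=\frac14(\sqrt{\mathcal R_+}+\sqrt{\mathcal R_-})^2$. This gives (4.3). ∎

**Remark 4.1.** Suppose $n=d=m=1$, $G=0$, and the coefficients are constant. Then $P(T)=0$, so $\eta(T)=0$ and
$$\ell=\frac\theta8\,\mu\Big[\big(\sqrt{\mathcal R_+}-\sqrt{\mathcal R_-}\big)^2\Big].$$
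Assume that $D_0$, $D_1$, $D_0+D_1$, $B_0+B_1$, $Q+\tilde Q$ and some $\operatorname{Var}\xi^k$ are nonzero. Then $P^k>0$ and $\operatorname{Var}\bar X^k>0$ on $[0,T)$, so the integrand in $\mu$ is positive there. The loss therefore builds up over the whole horizon.

The filter $\Theta$ depends only on the individual Riccati solution $P^k$, and not on the mean-field coupling. When $D_0D_1>0$, the agent should overreact to each shock and then correct with alternating signs. When $D_0D_1<0$, the agent should spread the reaction over successive lags.

### 4.2 Several input lags

Let $d=1$ and $\theta=(\theta_1,\dots,\theta_m)$. For each type and time, define on the torus $\mathbb T^m$
$$\mathcal H(\varphi)=\sum_{l,j}H_{lj}e^{\mathrm i(\varphi_j-\varphi_l)}\ge r_0\quad(\varphi_0=0),\qquad \log\mathcal H(\varphi)=\sum_{\nu\in\mathbb Z^m}a_\nu e^{\mathrm i\nu\cdot\varphi}.$$
The coefficients $a_\nu=a_{-\nu}$ are real and do not depend on the lags. They decrease faster than any power of $|\nu|$, uniformly in time.

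**Lemma 4.1.** *If $d=1$, then*
$$\Lambda=\sum_lH_l\theta_l-\frac{\mathcal R}2\sum_{\nu\in\mathbb Z^m}a_\nu|\nu\cdot\theta|. \tag{4.5}$$

*Proof.* We work in the convolution Banach algebra of real measures $\alpha$ on $\mathbb R$ with $\int(1+|r|)\,|\alpha|(dr)<\infty$. Let $\mathsf e_r$ be the unit mass at $r$, and put
$$\chi=\sum_{l,j}H_{lj}\mathsf e_{\theta_j-\theta_l},\qquad \alpha=\frac12\sum_{\nu\cdot\theta=0}a_\nu\mathsf e_0+\sum_{\nu\cdot\theta>0}a_\nu\mathsf e_{\nu\cdot\theta}.$$
Let $\check\alpha$ be the reflection of $\alpha$. Comparing Fourier transforms gives $\chi=e^\alpha*e^{\check\alpha}$. Also $\alpha(\mathbb R)=\frac12\log\mathcal R$.

The measure $\varrho=\sqrt{\mathcal R}\,e^{-\alpha}$ is supported in $[0,\infty)$. It has total mass $1$ and first moment $-\int r\,\alpha(dr)$. Hence $f(r)=-\varrho((r,\infty))$ equals $-1$ for $r<0$ and belongs to $L^1\cap L^2(0,\infty)$. Moreover,
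$$\int_0^\infty f\,dr=\frac12\sum_\nu a_\nu|\nu\cdot\theta|.$$
For $r>0$ we have $(\chi*f)(r)=-\sqrt{\mathcal R}\,e^{\check\alpha}((r,\infty))=0$. This is (3.3), so $f$ is the minimizer for $a=1$.

Testing (3.3) against $f$ gives the first equality below, and integrating (3.3) over $r>0$ gives the second:
$$\Lambda=-\sum_{l,j}H_{lj}\int_0^{\theta_l}f(r-\theta_j)dr=-\sum_{l,j}H_{lj}\int_0^\infty f(r-\theta_j)dr=\sum_jH_j\theta_j-\mathcal R\int_0^\infty f\,dr.$$
This is (4.5). ∎

**Theorem 4.2.** *Let (A1)–(A3) hold with constant coefficients, $n=d=1$, $m=2$ and $G=0$. Suppose that $Q+\tilde Q>0$, $\sum_lB_l\ne0$, and $\operatorname{Var}\xi^k>0$ for some $k$. Let $D_l=\lambda d_l$, where $d_0d_1d_2\neq0$.*

*There is a countable set $\mathcal Z\subset\mathbb R$, independent of the lags, such that the following holds for $\lambda\notin\mathcal Z$. The function $\theta_2\mapsto\kappa$ is differentiable at $\theta_2>0$ if $\theta_2/\theta_1$ is irrational. If $\theta_2/\theta_1$ is rational, its two one-sided derivatives exist and differ.*

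*Proof.* Since $G=0$, we have $\eta(T)=0$. By (3.6) and (4.5),
$$\kappa=(\text{a linear function of }\delta,\theta_1,\theta_2)-\frac14\sum_{\nu\in\mathbb Z^2}\mu[\mathcal Ra_\nu]\,|\nu\cdot\theta|.$$
The coefficients decrease rapidly, so one-sided derivatives may be taken term by term. At an irrational ratio every term is differentiable.

Let $\theta_2/\theta_1=p/q$ in lowest terms. Then $\nu\cdot\theta=0$ exactly when $\nu$ is a multiple of $(p,-q)$. Put
$$R_k=\sum_lR_{k,l},\qquad g(\varphi)=|d_0+d_1e^{\mathrm i\varphi_1}+d_2e^{\mathrm i\varphi_2}|^2,$$
so that $\mathcal H=R_k+\lambda^2P^kg$. Let $\hat a_\nu(y)$ be the Fourier coefficients of $\log(1+yg)$, and set
$$\Omega(y)=\sum_{b\ge1}b\,\hat a_{b(p,-q)}(y).$$
The jump of the derivative is
$$\mathfrak j(\lambda)=-q\,\mu\big[\mathcal R\operatorname{diag}_k\Omega(\lambda^2P^k/R_k)\big].$$

*The function $\mathfrak j$ is real analytic on $\mathbb R$.* The map $y\mapsto\log(1+yg)\in C^3(\mathbb T^2)$ is analytic near $[0,\infty)$, and $\Omega$ is a bounded linear functional of it. The functions $P^k$, $P^{\rm m}$, $\mathbb E\bar X$ and $\operatorname{Var}\bar X^k$ solve ordinary differential equations that are analytic in the unknowns and in $\lambda$. They exist on $[0,T]$ for every real $\lambda$. They are therefore analytic in $(t,\lambda)$, and so $\mathfrak j$ is analytic.

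*It is not identically zero.* Suppose $p\ge q$; the other case is symmetric. With $z_l=e^{\mathrm i\varphi_l}$ and an integer $s\ge1$,
$$g^s=(d_0+d_1z_1+d_2z_2)^s(d_0+d_1z_1^{-1}+d_2z_2^{-1})^s.$$
The coefficient of $z_1^{bp}z_2^{-bq}$ vanishes if $s<bp$. For $s=p$ and $b=1$, it equals $\binom pqd_1^pd_2^qd_0^{p-q}$. Expanding the logarithm gives
$$\Omega(y)=\frac{(-1)^{p+1}}p\binom pqd_1^pd_2^qd_0^{p-q}\,y^p+O(y^{p+1}).$$
So $\Omega$ has a fixed nonzero sign for small $y>0$.

The $P^k$ are bounded uniformly in $\lambda$, by comparison with the zero control. They are positive on $[0,T)$ because $Q+\tilde Q>0$. For small $\lambda\ne0$, all contributions to $\mathfrak j(\lambda)$ thus have the same sign. At least one is nonzero, since for some $k$
$$\mathbb E|M^k(0)|^2\ge F^k(0)^2\operatorname{Var}\xi^k>0.$$

Hence $\mathfrak j$ has countably many zeros. Let $\mathcal Z$ be the union of these zero sets over $(p,q)$. ∎

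## 5 Asymptotic $\varepsilon$-optimality

For $v\in\mathcal V$, the component $v^k$ is a nonanticipative functional of $(\xi^k,W^k)$. Let $u^v$ be the decentralized strategy in which each agent of type $k$ applies this functional to $(\xi_i,W_i)$. For the feedbacks above, each agent runs a private copy of the limit state, as in [1]. The mean $\mathbb EX$ is computed off line.

Put $e_N=N^{-1/2}+\epsilon_N$, and take $N$ so large that $\pi_k^{(N)}\ge\pi_k/2$ for all $k$.

**Lemma 5.1.** *Uniformly in $h\in[0,h_0]$ and $v\in\mathcal V$,*
$$|\mathcal J_h^N(u^v)-J_h(v)|\le Ce_N(1+\|v\|_2^2),\qquad |V_N(h)-V(h)|\le Ce_N.$$

The proof is in Appendix D. The rate in $N$ is that of [1], and we make no attempt to sharpen it.

**Theorem 5.1.** *Let (A1)–(A3) hold. Then*
$$V_N(h)=V(0)+\kappa h+O(h^{3/2}+e_N).$$
*The strategy $u^{v[\hat w]}$ is $C(h^2+e_N)$-optimal. When $m=1$, so is the strategy obtained from (4.2). The loss of $u^{v[0]}$ is $\ell h+O(h^{3/2}+e_N)$.*

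*Proof.* By (3.7), the three controls are bounded in $\mathcal V$. Combine Lemma 5.1 with Theorems 3.1 and 4.1. ∎

## 6 Conclusion

Under (A1)–(A3), the first-order social cost of delay is determined by the undelayed solution and two deterministic cell problems. The avoidable part $\ell$ cannot be recovered by uniformly regular Itô controls, but an explicit filter recovers it. With two input lags, the marginal cost can have a dense set of corners.

Theorem 4.2 concerns the coefficient $\kappa$. We have not determined the regularity of $V(h)$ in the lags at a fixed $h>0$. Another open case is that of vanishing control weights, where the cell problems may lose coercivity.

## 7 Appendix

**Appendix A. Proof of Lemma 3.1.**

Write $f=-a\mathbf 1_{r<0}+\phi$, where $\phi\in L^2(0,\infty)$ is extended by zero. The functional in (3.1) becomes
$$\langle\Lambda^0a,a\rangle-2\langle g_sa,\phi\rangle_{L^2}+\langle\mathcal T_s\phi,\phi\rangle_{L^2},$$
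where, for $r>0$,
$$g_s(r)=\sum_{l,j}H_{lj}(s)\mathbf 1_{r<\theta_j-\theta_l},\qquad \mathcal T_s\phi(r)=\sum_{l,j}H_{lj}(s)\phi(r+\theta_l-\theta_j).$$
The operator $\mathcal T_s$ is bounded and self-adjoint, and $\mathcal T_s\ge r_0I$. The unique minimizer is therefore $\phi=\mathcal T_s^{-1}g_sa$, which is (3.3). Since $\mathcal T_s$ and $g_s$ are Lipschitz in $s$, so are $\Phi$ and $\Lambda$.

Let $\omega(r)=\min(r,R)$. All shifts in $\mathcal T_s$ have length at most $\bar\theta$, so
$$\|\mathcal T_s(\omega\phi)-\omega\mathcal T_s\phi\|_{L^2}\le C\|\phi\|_{L^2}$$
uniformly in $R$. As $g_s$ is supported in $[0,\bar\theta]$,
$$r_0\|\omega\phi\|_{L^2}\le\|\omega g_sa\|_{L^2}+C\|\phi\|_{L^2}\le C|a|.$$
Letting $R\to\infty$ proves (3.4) for $\Phi$.

The same argument applies to (3.2). Its operator is
$$\psi\mapsto\sum_{l,j}\mathbf 1_{r>\theta_l}H_{lj}(T)\psi(r-\theta_l+\theta_j),$$
which is again at least $r_0I$. Its source is $\sum_l\mathbf 1_{r<\theta_l}p_l$. ∎

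**Appendix B. Proof of Lemma 3.2.**

For any Itô process, the isometry and Fubini's theorem give
$$\sup_t\|Y(t)\|\le C\|Y\|_{\mathcal I},\qquad \|Y(\cdot-\vartheta)-Y\|_2\le C\sqrt\vartheta\,\|Y\|_{\mathcal I}. \tag{B.1}$$

*The state.* The process $Z=X-\bar X$ has zero initial value and zero history, and $U-\bar U=FZ$. It satisfies
$$\begin{aligned}dZ={}&\Big[\mathbf AZ+\hat{\mathbf A}\hat\tau Z+\hat{\mathbf A}(\hat\tau\bar X-\bar X)+\sum_l\mathbf B_l\big(\tau_l(FZ)+\tau_lw+\Delta_l\bar U\big)\Big]dt\\&+\sum_lD_l\big(\tau_l(FZ)+\tau_lw+\Delta_l\bar U\big)dW.\end{aligned}$$
By (B.1), the terms that do not contain $Z$ have $\|\cdot\|_2$-norm $O(\rho)$. Gronwall's inequality gives $\|Z\|_{\mathcal I}\le C\rho$.

The process $\bar U-M$ is Lipschitz on $(-\infty,T]$ with values in $\mathbb H$. Hence
$$\|\Delta_lU-\Delta_lM\|_2\le\|\Delta_l(\bar U-M)\|_2+\|\Delta_l(FZ)\|_2\le Ch+C\sqrt h\rho.$$
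This proves (3.7). We now estimate the terms of (2.3), using $\sqrt h\le\rho$ throughout.

*The tracking term.* We have $\tau_lv-U=\tau_lw+\Delta_lU$ and $\|\tau_lw+\Delta_lM\|_2\le C\rho$. By (3.7), the tracking term equals $\int_0^Tc_t[\tau w+\Delta M]dt+O(\sqrt h\rho^2)$.

*The terms $\beta$.* Let $\eta$ be any Itô process, and let $Y$ be adapted with a constant history. The martingale increments of $\eta$ after time $t$ are orthogonal to $Y(t)$. A change of variable therefore gives
$$\beta_\vartheta(\eta,Y)=\int_0^\vartheta(\eta,Y(0-))dt+\int_0^{T-\vartheta}\!\!\int_t^{t+\vartheta}(\eta'(s),Y(t))\,ds\,dt-\int_{T-\vartheta}^T(\eta,Y)dt.$$
This has three consequences.

(a) If $Y$ is an Itô process, then $|\beta_\vartheta(\eta,Y)|\le C\vartheta\|\eta\|_{\mathcal I}\|Y\|_{\mathcal I}$.

(b) For $w\in\mathcal V$, $\ \beta_\vartheta(\eta,w)=-\int_{T-\vartheta}^T(\eta,w)dt+O(\vartheta\|\eta\|_{\mathcal I}\|w\|_2)$.

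(c) For fixed regular $\eta$ and $Y$, $\ \beta_\vartheta(\eta,Y)=\vartheta\mathcal B(\eta,Y)+O(\vartheta^{3/2})$. Indeed, by Hölder continuity we may replace $Y(t)$ by $Y(s)$ in the double integral and freeze the other two integrands at the endpoints.

Since $v=U+w$ and $\|Z\|_{\mathcal I}\le C\rho$, we obtain
$$\beta_{h\theta_l}(L_lX,U)=h\theta_l\mathcal B(\eta_l,\bar U)+O(h^{3/2}+h\rho+h\rho^2),$$
$$\beta_{h\theta_l}(L_lX,w)=-\int_{T-h\theta_l}^T(\eta_l,w)dt+O\big(\sqrt h\rho^2+h(1+\rho)\rho\big).$$
Both errors are $O(\sqrt h\rho^2)$. In the same way,
$$\beta_{h\delta}(\hat{\mathbf A}^*PX,X)=h\delta\,\mathcal B(\hat{\mathbf A}^*P\bar X,\bar X)+O(\sqrt h\rho^2).$$

*The term $\gamma_h$.* With $\vartheta=h\delta$,
$$\gamma_h(X)=\int_0^\vartheta(\tilde{\mathbf Q}x^0,x^0)dt+\int_0^{T-\vartheta}\!\!\int_t^{t+\vartheta}(\dot{\tilde{\mathbf Q}}(s)X(t),X(t))\,ds\,dt-\int_{T-\vartheta}^T(\tilde{\mathbf Q}X,X)dt.$$
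Replacing $X$ by $\bar X$ costs $O(h\rho+h\rho^2)$. As in (c), the result is $h\delta$ times the square bracket in $\kappa_0$, up to $O(h^{3/2})$. Adding all the terms proves the lemma. ∎

**Appendix C. Proof of Lemma 3.3.**

Let $\varpi$ be Lebesgue measure on $[0,T]$ plus a unit mass at $0$. Since $M(0)$ is orthogonal to Itô integrals, deterministic block-diagonal integrands satisfy
$$\Big(\int\alpha_1\,dM,\int\alpha_2\,dM\Big)=\mu[\alpha_1^\top\alpha_2],\qquad |\mu[\alpha]|\le C\int|\alpha|\,d\varpi. \tag{C.1}$$
Put $\bar\Phi(s,r)=\sum_{l,j}|\Phi(s,r+\theta_l-\theta_j)|$. It satisfies the same bound (3.4) as $\Phi$. In particular, $\int_R^\infty\bar\Phi^2dr\le C(1+R)^{-2}$ for $R\ge0$. Integrating in $s$ gives
$$\int_{[0,T]}\int_0^\infty\mathbf 1_{\{s+hr>T-h\bar\theta\}}\bar\Phi(s,r)^2\,dr\,\varpi(ds)\le Ch. \tag{C.2}$$

*Step 1: the energy of the interior corrector.* Let $z=\tau w^{\rm in}+\Delta M$. Since $\Phi=-I$ at negative arguments,
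$$z_l(t)=\int_{[0,t]}\Phi\Big(s,\frac{t-s}h-\theta_l\Big)dM(s).$$
By (C.1) and the substitution $t=s+hr$, we have $\int_0^Tc_t[z]dt=h\mu[\Lambda_h]$, where
$$\Lambda_h(s)=\int_0^{(T-s)/h}\sum_{l,j}\Phi(s,r-\theta_l)^\top H_{lj}(s+hr)\Phi(s,r-\theta_j)\,dr.$$
Replacing $H_{lj}(s+hr)$ by $H_{lj}(s)$ changes $\mu[\Lambda_h]$ by $O(h)$, by (3.4). Extending the integral to infinity changes it by $O(h)$, by (C.2). Thus
$$\int_0^Tc_t[z]dt=h\mu[\Lambda]+O(h^2).$$
The same computation with $-I\mathbf 1_{r<0}$ in place of $\Phi$ gives $\mathcal K(0)=h\mu[\Lambda^0]+O(h^2)$.

Moreover, (C.2) gives $\int_{T-h\bar\theta}^T\|w^{\rm in}\|^2dt\le Ch^2$. Hence $\mathfrak b(w^{\rm in})=O(h^{3/2})$.

*Step 2: the interior corrector is almost stationary.* Let $y\in\mathcal V$, with zero history. In the $l$-th term of $\int_0^Tc_t[z,\tau y]dt$, shift time by $h\theta_l$ and condition on the information at time $t$. This gives $\int_0^T(g,y)dt$, where, with $r=(t-s)/h$,
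$$g(t)=\int_{[0,t]}\sum_{l,j}\Big(\mathbf 1_{t+h\theta_l<T}H_{lj}(t+h\theta_l)-H_{lj}(s)\Big)\Phi(s,r+\theta_l-\theta_j)\,dM(s).$$
The terms with $H_{lj}(s)$ could be inserted because their sum vanishes, by (3.3). The matrix in parentheses is bounded almost everywhere by
$$Ch(1+r)+C\mathbf 1_{\{s+hr>T-h\bar\theta\}}.$$
So (C.1), (3.4) and (C.2) give $\|g\|_2^2\le Ch(h^2+h)$. Hence
$$\Big|\int_0^Tc_t[z,\tau y]dt\Big|\le Ch\|y\|_2.$$
Take $y=w-w^{\rm in}$, so that $\|y\|_2\le C\rho$. Steps 1 and 2 give
$$\mathcal K(w)=h\mu[\Lambda]+\mathfrak a(y)-2\mathfrak b(y)+O(h\rho). \tag{C.3}$$

*Step 3: the terminal corrector.* For all $t<T$, define the non-adapted process $\check w(t)=\Psi((T-t)/h)\eta(T)$. By (3.4) and the Hölder continuity of $\eta$,
$$\int_{-\infty}^T\|w^{\rm end}-\check w\|^2dt\le Ch^2,\qquad \int_0^T(T-t)^2\|\tau_l\check w\|^2dt\le Ch^3.$$
Therefore, for any $y\in\mathcal V$,
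$$\begin{aligned}\mathfrak a(w^{\rm end},y)&=\int_{-\infty}^Tc_T[\tau\check w,\tau y]dt+O(h\|y\|_2)\\&=\sum_l\int_{T-h\theta_l}^T(\eta_l(T),y(t))dt+O(h\|y\|_2)=\mathfrak b(y)+O(h\|y\|_2).\end{aligned}$$
The second equality is the Euler equation of (3.2), applied pathwise with $p=\eta(T)$ and test function $y(T-hr)$.

The Euler equation also gives $\langle\Xi p,p\rangle=\sum_l\int_0^{\theta_l}\langle p_l,\Psi p\rangle dr$. Taking $y=w^{\rm end}$, we obtain
$$\mathfrak a(w^{\rm end})=h(\Xi\eta(T),\eta(T))+O(h^{3/2}).$$
For $y=w-w^{\rm in}$ it follows that
$$\mathfrak a(y)-2\mathfrak b(y)=\mathfrak a(w-\hat w)-h(\Xi\eta(T),\eta(T))+O(h\rho).$$
Substituting this in (C.3) finishes the proof. ∎

**Appendix D. Proof of Lemma 5.1.**

Write $\|u\|_N^2=\frac1N\sum_i\mathbb E\int_0^T|u_i|^2dt$. In both problems the zero control has bounded cost, and the cost is at least $r_0/2$ times the squared norm of the control. Only controls of norm at most $C$ therefore matter for the infima.

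By Gronwall's inequality, replacing $\pi$ by $\pi^{(N)}$ in Problem 2 changes $J_h(v)$ by at most $C\epsilon_N(1+\|v\|_2^2)$. We may thus assume $\pi=\pi^{(N)}$.

*Decentralized strategies.* Let $u$ be decentralized. Let $y_i$ solve (1.1) with the averages replaced by $\mathbb Ey^{(N)}$ and $\mathbb Eu^{(N)}$. Let $\tilde J(u)$ be (1.2) with $y_i$ and $\mathbb Ey^{(N)}$ in place of $x_i$ and $x^{(N)}$.

The pairs $(y_i,u_i)$ are independent, so
$$\sup_t\operatorname{Var}y^{(N)}(t)+\int_0^T\operatorname{Var}u^{(N)}dt\le\frac CN(1+\|u\|_N^2).$$
Gronwall's inequality gives the same bound for $\sup_t\frac1N\sum_i\mathbb E|x_i-y_i|^2$. Hence
$$|\mathcal J_h^N(u)-\tilde J(u)|\le CN^{-1/2}(1+\|u\|_N^2).$$
Since $\tilde J(u^v)=J_h(v)$, this proves the first estimate, and also $V_N(h)\le V(h)+Ce_N$.

As a function of the agents' strategy functionals, $\tilde J$ is convex and invariant under permutations within each type. Averaging over these permutations shows that $\tilde J(u)\ge V(h)$ for every decentralized $u$.

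*Centralized strategies.* Let $u$ be $\mathcal F_t$-adapted with $\|u\|_N\le C$. Put $\check u_i=\mathbb E[u_i|\mathcal F_T^i]$ and $\check x_i=\mathbb E[x_i|\mathcal F_T^i]$. By independence, $\check u$ is decentralized. Let $y_i$ be associated with $\check u$ as above. The means of $x_i$ and $y_i$ solve the same linear system, so they coincide.

Conditioning (1.1) shows that $\check x_i$ solves the same equation with control $\check u_i$, and with $x^{(N)},u^{(N)}$ replaced by their conditional expectations given $\mathcal F_T^i$. For any square-integrable $Z$, Bessel's inequality gives
$$\frac1N\sum_i\mathbb E\big|\mathbb E[Z|\mathcal F_T^i]-\mathbb EZ\big|^2\le\frac1N\operatorname{Var}Z.$$
Applying this to $x^{(N)}(t)$ and $u^{(N)}(t)$, and using Gronwall's inequality, we get $\sup_t\frac1N\sum_i\mathbb E|\check x_i-y_i|^2\le C/N$.

Finally, apply Jensen's inequality, conditionally on $\mathcal F^i_T$, to the $i$-th summand of (1.2). With the last two estimates, this gives
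$$\mathcal J_h^N(u)\ge\tilde J(\check u)-CN^{-1/2}\ge V(h)-CN^{-1/2}.$$
This proves the lower bound on $V_N(h)$. ∎
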